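# An Explicit Embedding of Hybrid Systems into Continuous Latent Vector Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives an elementary proof of the theorem of Teng, Liu and Sreenath that, for $m>2n$, an $n$-dimensional hybrid system generically embeds in $\mathbb R^m$ with a continuous vector field on the image. One formula, $F=(E,\beta^2,\beta^2x)$, solves the problem in a large dimension, and almost every linear map brings the solution to $\mathbb R^m$. The proof uses no collar neighborhood, flow, transversality theorem or smooth structure on the glued space. It also shows that the embeddings are residual among *all* $C^k$ maps that match values and velocities across the reset, for every $1\le k\le\infty$.

## 1 Introduction

A hybrid system follows a vector field until it meets a guard, where a reset map makes the state jump. Identifying each guard point with its reset image removes the jump in position (Simić et al., 2005). To model the system by a latent ODE, one must also remove the jump in velocity. Teng, Liu and Sreenath (2026a) proved that an encoder into $\mathbb R^m$ can do both without losing information when $m>2n$, and that a generic construction gives such an encoder.

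The known arguments first build coordinates around the guard and its image. They then use these coordinates either to run a sequence of transversality arguments or to make the glued space a smooth manifold. Yet the matching conditions concern only values and first derivatives on the guard and its image. This suggests the question: ***Can the encoder be written down directly on the original state space?***

**Contribution:** We show that it can. If $\beta$ vanishes exactly on the guard and its image, then every smooth multiple of $\beta^2$ satisfies both matching conditions automatically, and $(\beta^2,\beta^2x)$ determines $x$ wherever $\beta\ne0$. The remaining coordinates $E$ therefore have to be correct only on the set $\beta=0$, and any extension away from that set will do. A single dimension count then gives both the bound $m>2n$ and genericity.

## 2 Related Work

The glued space, called the hybrifold, is due to Simić et al. (2005). Teng et al. (2025) learn Euclidean embeddings of it from data. The theorem considered here is the main result of Teng, Liu and Sreenath (2026a). Their proof embeds the guard, extends the embedding over two collars, and then extends it to the whole state space. It applies parametric transversality in Banach spaces separately to immersion on the collars, three types of collision on the collars, global immersion, and three types of global collision.

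The shortest earlier route that we know is that of Kim, Shim and Seo (2018, Remark 2 and Section III-B). They obtain existence, when the guard and its image make up the whole boundary, by combining Whitney's embedding theorem with a smoothing theorem for the hybrifold (Burden et al., 2011, Lemma 2; 2015, Theorem 3). The hybrid part of the work lies in the smoothing theorem. One flows out collars, builds an atlas on the quotient, and checks the transition maps and the induced dynamics. Katayama and Susuki (2024, Appendix B) write this out, and also study spaces of functions whose derivatives match across the reset. Our proof keeps the two steps of Whitney's argument, an embedding in some large dimension and a dimension count, and replaces the smoothing theorem by two formulas.

Three ingredients are borrowed. Recording a cutoff together with the coordinates multiplied by it is the classical way to embed a compact manifold (Hirsch, 1976, Chapter 1). The dimension count goes back to Whitney (1936), and its form for almost every linear perturbation follows Sauer, Yorke and Casdagli (1991). Teng, Liu and Sreenath (2026a) also match velocities by dividing by the normal component of the vector field.

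## 3 Preliminary

### 3.1 Differential Geometry

Smooth means $C^\infty$. For a vector field $V$ and a map $f:M\to\mathbb R^d$, write $Vf(x):=Df(x)V(x)$.

Let $M$ be a compact smooth manifold with boundary, and let $K\subset\partial M$ be a compact embedded submanifold, possibly with boundary. We use four textbook consequences of partitions of unity (Lee, 2013, Chapters 2, 5 and 6).

- **(P1)** There is a smooth embedding $\iota:M\to\mathbb R^N$ for some $N$. No bound on $N$ is needed.
- **(P2)** Every smooth map $K\to\mathbb R^d$ extends smoothly to $M$.
- **(P3)** There is a smooth $\rho:M\to\mathbb R$ with $\rho=0$ and $D\rho\neq0$ at every point of $\partial M$.
- **(P4)** There is a smooth $\beta:M\to\mathbb R$ whose zero set is exactly $K$.

### 3.2 Hybrid Systems

**Definition 1 (Hybrid system).** In a hybrid system $\mathcal H=(M,S,V,r)$, the state space $M$ is a smooth $n$-manifold with boundary and $V$ is a smooth vector field on it. The guard $S\subset\partial M$ is an embedded $(n-1)$-submanifold, possibly with boundary. The reset $r$ is a diffeomorphism from $S$ onto an embedded submanifold $R\subset\partial M$. The state obeys $\dot x=V(x)$ off $S$ and jumps from $x\in S$ to $r(x)$.

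We work under the hypotheses of Teng, Liu and Sreenath (2026a).

**Assumption 1.** Both $M$ and $S$ are compact.

**Assumption 2.** The field $V$ is strictly outward-pointing on $S$ and strictly inward-pointing on $R$.

**Assumption 3.** The sets $S$ and $R$ are disjoint.

Their further condition on $\overline S\cap\overline R$ is vacuous by compactness. They word Assumption 2 for the interiors of $S$ and $R$, but their proof uses it at every point. The two readings agree when $\partial S=\emptyset$. Section 6.2 shows that the theorem can fail under the weaker one.

The *hybrifold* is the topological quotient $M_{\mathcal H}=M/\!\sim$, where $x\sim r(x)$ for $x\in S$. We call $K:=S\cup R$ the *seam* and define
$$p:K\to S,\qquad p|_S=\mathrm{id},\qquad p|_R=r^{-1}.$$
Since $S$ and $R$ are disjoint and compact, $p$ is a local diffeomorphism. Points $x,y\in K$ are equivalent exactly when $p(x)=p(y)$. Assumption 2 gives
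$$T_xM=T_xK\oplus\mathbb R\,V(x),\qquad x\in K.\tag{1}$$

### 3.3 Generic Property and Null Sets

A set is *residual* if it contains a countable intersection of open dense sets. "Almost every" refers to Lebesgue measure. We need one fact about null sets.

- **(P5)** If $X$ is a second-countable $d$-manifold, possibly with corners, and $d<e$, then every $C^1$ map $X\to\mathbb R^e$ has null image.

Indeed, $X$ is covered by countably many coordinate cubes on which the map is Lipschitz. Cutting such a cube into $j^d$ equal cubes covers its image by balls of total volume $O(j^{d-e})$.

## 4 Problem Formulation

**Problem 1.** Find an encoder $f:M\to\mathbb R^m$ such that
$$f(x)=f(r(x))\quad\text{for all }x\in S,\tag{C-1}$$
$$Vf(x)=Vf(r(x))\quad\text{for all }x\in S,\tag{C-2}$$
$$f\text{ is an immersion and induces a homeomorphism }M_{\mathcal H}\to f(M).\tag{C-3}$$

Condition (C-3) spells out the notion of embedding established by Teng, Liu and Sreenath (2026a).

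Call a $C^1$ map from $M$ to any Euclidean space *admissible* if it satisfies (C-1) and (C-2). For $1\le k\le\infty$, the admissible maps form a closed linear subspace $\mathcal A^k$ of $C^k(M,\mathbb R^m)$.

An admissible map descends to a continuous map on the compact space $M_{\mathcal H}$, and a continuous injection of a compact space into $\mathbb R^m$ is a homeomorphism onto its image. For admissible $f$, condition (C-3) is therefore equivalent to
$$f(x)-f(y)\ne0\ \text{ whenever }x\not\sim y,\qquad Df(x)v\neq0\ \text{ whenever }v\ne0.\tag{2}$$

## 5 Main Result

**Theorem 1 (Generic continuous representation).** *Let $\mathcal H$ satisfy Assumptions 1–3 and let $m>2n$.*

*(a) There is a smooth map $F:M\to\mathbb R^q$, for some $q$, such that $f=LF$ satisfies (C-1), (C-2) and (C-3) for almost every matrix $L\in\mathbb R^{m\times q}$.*

*(b) For every $1\le k\le\infty$, the maps satisfying (C-3) form a dense residual subset of $\mathcal A^k$.*

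*Proof outline.* Appendix A contains the complete argument. We choose $E:M\to\mathbb R^N$ whose value and velocity at each seam point $x$ are those of $\iota$ at $p(x)$, and set $F=(E,\beta^2,\beta^2\iota)$. The first block separates classes and tangent vectors on the seam, and the other two do so off the seam. Pairs of points and tangent vectors each depend on $2n$ parameters, while a failure of (2) imposes $m>2n$ equations on $L$. So almost no $L$ fails. $\square$

**Remark 1 (Meaning of genericity).** The original theorem asserts that $f$ arises from a generic choice in a space of admissible constructions. Part (a) gives this with a matrix as the only parameter. Part (b) refers to no particular construction: it covers every $C^k$ map satisfying (C-1) and (C-2).

**Corollary 1 (Latent dynamics).** *If $f$ satisfies (C-1)–(C-3), then $\widehat V(f(x)):=Vf(x)$ defines a continuous vector field on $f(M)$. For each execution $x(t)$ of $\mathcal H$, the curve $z(t)=f(x(t))$ is a $C^1$ solution of $\dot z=\widehat V(z)$.*

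*Proof.* By (C-2), $Vf$ descends to a continuous map on $M_{\mathcal H}$, which (C-3) identifies with $f(M)$. By (C-1), $z$ is continuous. Its one-sided derivatives equal $\widehat V(z(t))$ at all times, including reset times. $\square$

## 6 Analytical Examples

### 6.1 Two Intervals with Different Speeds

Consider the one-dimensional system of Teng, Liu and Sreenath (2026a). Here $M=[0,1]\cup[2,3]$, the speeds on the two intervals are $1$ and $2$, and $r(1)=2$, $r(3)=0$. Take $\iota(x)=x$, and let $\beta=\rho$ equal $x(1-x)$ on $[0,1]$ and $(x-2)(3-x)$ on $[2,3]$. With affine extensions, Lemma 1 below gives
$$E(x)=\begin{cases}3-2x+\rho(x)(4-7x),&x\in[0,1],\\ 2x-3+\tfrac12\rho(x)(5x-13),&x\in[2,3].\end{cases}$$
The pair $(E,VE)$ equals $(1,1)$ at $x=1,2$ and $(3,2)$ at $x=3,0$. By Lemma 2, $F=(E,\rho^2,\rho^2x)$ solves Problem 1 in $\mathbb R^3$.

### 6.2 Tangency at the Edge of the Guard

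Let $M$ be the closed unit ball in $\mathbb R^3$, and set
$$S=\{|x|=1,\ x_3\ge\tfrac12\},\qquad r(x)=(x_1,-x_2,-x_3),\qquad V(x)=(-x_2,\ x_1,\ x_3^2-\tfrac14).$$
Assumptions 1 and 3 hold. Since $\langle V(x),x\rangle=x_3(x_3^2-\frac14)$, the field points outward on the interior of $S$ and inward on the interior of $R$.

The curve $\gamma(t)=(\frac{\sqrt3}2\cos t,\frac{\sqrt3}2\sin t,\frac12)$ runs along $\partial S$. It is an integral curve of $V$, whereas $r\circ\gamma$ is an integral curve of $-V$. If $f$ is admissible, then $z=f\circ\gamma=f\circ r\circ\gamma$ satisfies
$$\dot z=Vf(\gamma)=Vf(r\circ\gamma)=-\dot z.$$
Thus $f$ is constant on $\partial S$ and is not injective on $M_{\mathcal H}$, whatever the value of $m$. So Assumption 2 cannot be dropped on $\partial S$ and $\partial R$.

## 7 Discussions and Limitations

**Where the simplification comes from:** A construction carried out directly in $\mathbb R^m$ must make the same coordinates work on the seam, near it, and far from it. By postponing the dimension bound, we give the seam and its complement separate coordinates. Because $\beta$ vanishes *only* on the seam, no intermediate region remains.

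**Regularity:** The encoder $LF$ is smooth on $M$, but we match only first derivatives across the reset, as the theorem requires. Where the smoothing theorem applies, it gives the stronger conclusion of a smooth image with a smooth vector field.

**Scope:** As in the original theorem, guards with corners, guards that meet their reset images, and the dimension $m=2n$ are not treated.

## 8 Conclusions

The embedding theorem for hybrid systems follows from one explicit map and one dimension count. The same argument shows that embeddings are generic among all encoders that match values and velocities across the reset.

## Appendix A. Proof of Theorem 1

There are three steps: match values and velocities on the seam, embed in a large dimension, and pass to dimension $m$. Fix $\iota$, $\rho$ and $\beta$ as in (P1), (P3) and (P4), with $K=S\cup R$.

### A.1 Match Values and Velocities on the Seam

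**Lemma 1 (Matching).** *For every smooth $u:M\to\mathbb R^d$ there is a smooth $\tilde u:M\to\mathbb R^d$ with*
$$\tilde u=u\circ p\quad\text{and}\quad V\tilde u=(Vu)\circ p\qquad\text{on }K.\tag{3}$$
*In particular, $\tilde u$ is admissible.*

*Proof.* By (1) and (P3), $V\rho$ has no zero on $K$. Using (P2), let $A$ extend $u\circ p$ from $K$ to $M$, and let $B$ extend $\big((Vu)\circ p-VA\big)/V\rho$. Put
$$\tilde u:=A+\rho B.$$
On $K$ we have $\rho=0$, so $\tilde u=A$ and $V\tilde u=VA+(V\rho)B$ there. This is (3). Admissibility follows from $p(r(x))=p(x)$. $\square$

### A.2 Immersion and Injectivity in a Large Dimension

Let $E:=\tilde\iota$ be given by Lemma 1, put $q:=2N+1$, and define
$$F:=(E,\ \beta^2,\ \beta^2\iota):M\to\mathbb R^q.$$

**Lemma 2 (Explicit embedding).** *The map $F$ is admissible and satisfies (2).*

*Proof.* The block $E$ is admissible by Lemma 1. The other two blocks are admissible because they vanish on $K$ together with their first derivatives.

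*Injectivity.* Suppose $F(x)=F(y)$, so that $\beta^2(x)=\beta^2(y)$. If this number is nonzero, dividing the last block by it gives $\iota(x)=\iota(y)$, so $x=y$. If it is zero, then $x,y\in K$, and the first block gives $\iota(p(x))=\iota(p(y))$, so $x\sim y$.

*Immersion.* Suppose $DF(x)v=0$. If $x\notin K$, the quotient rule applied to $\iota=(\beta^2\iota)/\beta^2$ gives $D\iota(x)v=0$, so $v=0$. If $x\in K$, use (1) to write $v=\xi+cV(x)$ with $\xi\in T_xK$. By (3),
$$0=DE(x)v=D\iota(p(x))\big[Dp(x)\xi+c\,V(p(x))\big].$$
The bracket vanishes because $\iota$ is an immersion. Applying (1) at $p(x)$ gives $c=0$ and $Dp(x)\xi=0$. Since $Dp(x)$ is invertible, $v=0$. $\square$

### A.3 Reduction to Dimension $m$

**Lemma 3 (Dimension count).** *Let $m>2n$ and $f_0\in\mathcal A^2$. For almost every $L\in\mathbb R^{m\times q}$, the map $f_0+LF$ satisfies (C-1)–(C-3).*

*Proof.* The map is admissible for every $L$, by linearity. By Lemma 2, $x\not\sim y$ is equivalent to $F(x)\neq F(y)$. So (2) says that $a+Lb$ has no zero on $X$ in each of two cases:

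| $X$ | $a$ | $b$ |
|---|---|---|
| $\{(x,y)\in M\times M: F(x)\ne F(y)\}$ | $f_0(x)-f_0(y)$ | $F(x)-F(y)$ |
| $\{(x,v)\in TM: v\ne0\}$ | $Df_0(x)v$ | $DF(x)v$ |

In both cases $X$ is a $2n$-manifold, possibly with corners, the maps $a$ and $b$ are $C^1$, and $b$ has no zero.

Suppose $a(w)+Lb(w)=0$ for some $w\in X$, and choose $j$ with $b_j(w)\ne0$. Then the $j$-th column of $L$ is determined by $w$ and the other columns:
$$L_j=-\frac1{b_j(w)}\Big(a(w)+\sum_{i\ne j}b_i(w)L_i\Big).$$
Hence $L$ lies in the image of one of $q$ maps $\{b_j\neq0\}\times\mathbb R^{m(q-1)}\to\mathbb R^{mq}$, each of class $C^1$. Their domains have dimension $2n+mq-m<mq$, so their images are null by (P5). $\square$

### A.4 Summary

Taking $f_0=0$ in Lemma 3 proves Theorem 1(a).

For (b), let $\mathcal G\subset\mathcal A^k$ be the set of maps satisfying (C-3). Lemma 3 allows arbitrarily small $L$, so $\mathcal G$ is dense when $k\ge2$. It is also dense when $k=1$, because $\mathcal A^\infty$ is dense in $\mathcal A^1$ by Lemma 4 below.

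By (2) and Lemma 2, $\mathcal G=\bigcap_{j\ge1}\mathcal O_j$, where $\mathcal O_j$ consists of the immersions $f\in\mathcal A^k$ such that $f(x)\ne f(y)$ whenever $|F(x)-F(y)|\ge1/j$. These pairs form a compact set, as do the unit tangent vectors of $M$, so $\mathcal O_j$ is open. It is dense because it contains $\mathcal G$. Thus $\mathcal G$ is residual. $\blacksquare$

## Appendix B. Smooth Approximation of Admissible Maps

The following lemma is used only for the case $k=1$ of Theorem 1(b). We use the standard fact that smooth maps are dense in $C^1(M,\mathbb R^m)$ (Hirsch, 1976, Chapter 2).

**Lemma 4.** *The space $\mathcal A^\infty$ is dense in $\mathcal A^1$.*

*Proof.* Cover $K$ by finitely many charts onto $(-1,1)^{n-1}\times[0,1)$ in which $K$ is either $\{x_n=0\}$ or $\{x_n=0,\ x_{n-1}\le0\}$. Fix smooth functions $\chi_i$, compactly supported in these charts, whose sum is $1$ near $K$. Implied constants below depend only on $\mathcal H$, these choices, and a fixed $C^1$ norm.

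Let $f\in\mathcal A^1$ and $\delta>0$. Choose a smooth $u$ such that $e:=u-f$ has $\|e\|_{C^1}<\delta$, and put $h:=\tilde u-u$. By (3) and the admissibility of $f$,
$$h=e\circ p-e\quad\text{and}\quad Vh=(Ve)\circ p-Ve\qquad\text{on }K.$$
By (1) and compactness, $|h|+|Dh|=O(\delta)$ on $K$. By continuity, such a bound holds on some neighborhood $U$ of $K$.

We now make $h$ small everywhere without changing it near $K$. For $\eta>0$, choose a smooth $\theta:\mathbb R\to\mathbb R$ with $\theta(t)=t$ for $t\le\eta$, $\theta\le2\eta$, and $0\le\theta'\le1$. In the $i$-th chart, let $\Theta_i$ apply $\theta$ to $x_n$, and also to $x_{n-1}$ if the chart is of the second type.

Then $\Theta_i$ is the identity near $K$, increases no coordinate in absolute value, and has Jacobian matrix of norm at most $1$. For small $\eta$ it maps $\operatorname{supp}\chi_i$ into $U$. Therefore
$$h_\eta:=\sum_i\chi_i\,(h\circ\Theta_i)$$
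is smooth, equals $h$ near $K$, and has $\|h_\eta\|_{C^1}=O(\delta)$. The smooth map $u+h_\eta$ agrees with $\tilde u$ near $K$, so it is admissible, and it lies within $O(\delta)$ of $f$ in $C^1$. $\square$
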